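# How Many Neurons It Takes to Learn a Representation from Its Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Measures such as centered kernel alignment (CKA) and GULP compare two neural systems through their optimal linear readouts, averaged over an isotropic ensemble of decoding tasks. The same average can be taken over any ensemble and used as a training objective. We ask whether a model that cannot locally improve this objective must have recovered the geometry of its target. For isotropic tasks it must, as soon as it has as many neurons as the target has dimensions. For general tasks we show that it need not, and we determine how many neurons restore the guarantee. If the target has rank $r\ge2$ and the task covariance has condition number $\kappa$, the worst-case threshold is
$$(1+o(1))\,(r-1)\,\frac{\log^2\kappa}{4\pi^2}\qquad(\kappa\to\infty),$$
uniformly in $r$. Above this width, every second-order critical point has the shape of the target. Below it, there can be local minima at which the model is almost silent. General results on low-rank factorization require a width polynomial in $\kappa$. We also give an explicit non-asymptotic bound and extend it to targets that are only approximately of low rank.

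## 1 Introduction

Representational similarity measures serve both to score models and to fit them. For example, Cloos et al. [5] maximize several scores by gradient ascent on a matrix of model responses. Harvey, Lipshutz and Williams [7] gave many of these scores a functional meaning. They showed that CKA [9], GULP [3] and related measures quantify the agreement of optimal linear decoders over a distribution of tasks. Their formula holds for any task covariance $K_z$. The familiar measures correspond to $K_z=I$, and they suggest other ensembles as a direction for future work.

This raises a question: if a model is trained to match a target's decoders on a structured ensemble of tasks, does it acquire the target's geometry? At a global optimum it does, for every positive definite $K_z$. But the objective is not convex, and structured ensembles, such as smooth functions of the stimulus, can be extremely ill-conditioned.

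Existing theory gives little reassurance. The problem is a Burer–Monteiro factorization [4] of a convex loss with condition number at most $\kappa$. Zhang [16] proved that if the solution has rank $r$, then a width $N\ge r$ with $N>\frac14(\kappa-1)^2r$ excludes spurious second-order critical points. He also showed that the quadratic dependence on $\kappa$ is unavoidable for general losses. Related results cover nuclear-norm regularization [11], and mild entrywise weights can already create spurious minima [10].

However, particular losses can behave much better, as is known for linear networks with untied weights [1] and for the squared stress [6]. The decoding loss is special because the task covariance multiplies the error on one side only. It is the energy norm of a Lyapunov equation, which is also minimized over low-rank matrices in numerical linear algebra [14]. We know of no previous width threshold specific to this loss.

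We show that the threshold is $(r-1)\log^2\kappa/4\pi^2$ to leading order, with matching upper and lower bounds (Proposition 3). An explicit version shows that $8r$ neurons suffice when $\kappa=10^4$ (Proposition 1). Two tools are borrowed: the eigenvalue decay of solutions of Lyapunov equations [2, 12], and the square-root spacing of nodes used in rational approximation [13].

## 2 Theoretical Framework for Matching Decoders

### 2.1 The average decoding distance as an objective

Let $X\in\mathbb R^{M\times N_X}$ hold the responses of a target population to $M$ stimuli, and let $r\ge1$ be its rank. The model is a matrix $Y\in\mathbb R^{M\times N}$, and we call $N$ its *width*. Both matrices have centered columns, and $Y$ is otherwise unconstrained.

Fix $a\ge0$ and $b>0$, and set $G(Y)=\frac aMY^\top Y+bI$. Following [7], the decoder for a task $z\in\mathbb R^M$ maximizes $\frac1Mz^\top Yv-\frac12v^\top G(Y)v$ over weights $v$. Its readout is $K_Yz$, where
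$$K_Y=\tfrac1M\,Y\,G(Y)^{-1}Y^\top .$$
Define $K_X$ in the same way. For an ensemble with $K_z=\mathbb E[zz^\top]$, the squared average decoding distance is
$$\mathcal D(Y)=\mathbb E\|K_Yz-K_Xz\|^2=\operatorname{Tr}\big[(K_Y-K_X)K_z(K_Y-K_X)\big].$$
For $Y\ne0$, the normalized average decoding similarity is
$$\mathcal A(Y)=\frac{\operatorname{Tr}[K_XK_zK_Y]}{\sqrt{\operatorname{Tr}[K_XK_zK_X]\operatorname{Tr}[K_YK_zK_Y]}} .$$
When $K_z=I$, the choice $a=1$ makes $\mathcal D$ the squared GULP distance, and $a=0$ makes $\mathcal A$ linear CKA.

Unless stated otherwise, $K_z$ is positive definite with condition number at most $\kappa$, and $N\ge r$. Then the minimum of $\mathcal D$ is zero. It is attained exactly when $YY^\top=XX^\top$, that is, when the Procrustes distance between $X$ and $Y$ vanishes.

A point is *second-order critical* if the gradient of $\mathcal D$ vanishes there and the Hessian is positive semidefinite. We call such a point a **trap** if $\mathcal D>0$. Every non-global local minimum is a trap.

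### 2.2 Optimality conditions

The map $Y\mapsto U=YG(Y)^{-1/2}/\sqrt M$ is a diffeomorphism onto the open set of centered matrices with $aU^\top U\prec I$. Its inverse is $U\mapsto\sqrt{Mb}\,U(I-aU^\top U)^{-1/2}$, and $K_Y=UU^\top$.

Identify the centered subspace with $\mathbb R^d$, where $d=M-1$. Let $Q$ be the compression of $K_z$ to this subspace, scaled so that $I\preceq Q\preceq\kappa I$, and write $K=K_X$. It suffices to study
$$f(U)=\|UU^\top-K\|_Q^2,\qquad \|E\|_Q^2=\operatorname{Tr}[EQE],\qquad U\in\mathbb R^{d\times N}.$$
Conversely, every triple $(Q,K,U)$ with $K\succeq0$ arises in this way, after replacing $(K,U)$ by $(c^2K,cU)$ for a small $c>0$.

Let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product, and set
$$P=UU^\top,\qquad \Delta=P-K,\qquad S=Q\Delta+\Delta Q .$$
Changing $P$ to $P+E$ changes the loss by $\langle S,E\rangle+\|E\|_Q^2$. Hence a second-order critical point satisfies
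$$SU=0,\qquad \langle S,HH^\top\rangle+\|UH^\top+HU^\top\|_Q^2\ge0\quad\text{for all }H\in\mathbb R^{d\times N}. \tag{1}$$
In particular,
$$2f(U)=\langle S,\Delta\rangle=-\langle S,K\rangle. \tag{2}$$

We will also use *balanced coordinates*. Put $\hat U=Q^{1/4}U$ and $\hat S=Q^{-1/4}SQ^{-1/4}$. For kernel matrices and their differences, put $\hat E=Q^{1/4}EQ^{1/4}$. If $Q=\operatorname{diag}(e^{t_i})$, then
$$\|E\|_Q^2=\sum_{i,j}\omega_{ij}\hat E_{ij}^2,\qquad \omega_{ij}=\cosh\frac{t_i-t_j}2\in[1,\Omega],\qquad \Omega=\frac{1+\kappa}{2\sqrt\kappa}\le\sqrt\kappa. \tag{3}$$

Two lemmas underlie our upper bounds. Write $\#(A>\theta)$ for the number of eigenvalues of $A$ that exceed $\theta$, and let
$$Z_k(\rho)=4\exp\!\big(-\pi^2k/\log(4\rho)\big).$$

**Lemma 1.** *Let $U$ be a trap, and restrict the problem to $\operatorname{ran}U+\operatorname{ran}K$. Then $U$ remains a trap and has full column rank, its range has codimension at most $r$, and $\#(S>0)\le r-1$.*

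**Lemma 2.** *Let $A$ be symmetric, and let $Q\succ0$ have condition number at most $\rho$.*

*(a) If $QA+AQ\preceq0$, then $A\preceq0$.*

*(b) If $\#(QA+AQ>0)\le\nu$, then for all $\theta\ge0$ and integers $k\ge1$,*
$$\#\big(A>Z_k(\rho)\,\theta\big)\le\#(A>\theta)+k\nu .$$

The rank argument in Lemma 1 is standard [4, 8]. Lemma 2(b) is a one-sided form of the singular value bound in [2].

*Proof of Lemma 1.* Requiring the columns of $U$ to lie in this subspace gives a problem of the same form, with $Q$ replaced by its compression. The spectrum stays in $[1,\kappa]$, and $U$ stays a trap.

By (2), there is a vector $w$ with $w^\top Sw<0$. If $U\xi=0$ for some $\xi\neq0$, then $H=w\xi^\top$ violates (1). So $U$ has full column rank. Finally, $S$ vanishes on $\operatorname{ran}U$, which has codimension at most $r$. Thus $S$ has at most $r$ nonzero eigenvalues, and one of them is negative. ∎

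*Proof of Lemma 2.* If $Av=\lambda v$, then $v^\top(QA+AQ)v=2\lambda\,v^\top Qv$. This proves (a).

For (b) we use Zolotarev's bound [2, Section 3; 15]: for each interval $[q,\rho q]$ with $q>0$, there are $s_1,\dots,s_k>0$ such that
$$\max_{x\in[q,\rho q]}\ \prod_{j=1}^k\Big(\frac{x-s_j}{x+s_j}\Big)^2\le Z_k(\rho).$$
Choose an interval containing the spectrum of $Q$, and let $\Phi_j=(Q-s_jI)(Q+s_jI)^{-1}$. Direct expansion gives
$$A=\Phi_jA\Phi_j+2s_j(Q+s_jI)^{-1}(QA+AQ)(Q+s_jI)^{-1}.$$
Iterating, $A$ equals $\Phi A\Phi$ plus $k$ matrices with at most $\nu$ positive eigenvalues each, where $\Phi=\Phi_1\cdots\Phi_k$.

Now $\Phi^2\preceq Z_k(\rho)I$, and $A\preceq\theta I+A'$ for some $A'\succeq0$ of rank $\#(A>\theta)$. Therefore $A-Z_k(\rho)\theta I$ is bounded above by a positive semidefinite matrix of rank at most $\#(A>\theta)+k\nu$. ∎

## 3 Recovery by Moderately Wide Models

At a trap, no direction of model activity can be very weak, since a weak direction could be reassigned to reduce the error. Lemmas 1 and 2 show that a wide model always has a weak direction. Comparing these two facts gives an explicit bound.

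**Proposition 1.** *There are no traps if $r=1$. For any $r$, there are no traps if*
$$N\ge(k+2)\,r,\qquad k=\left\lceil\frac{\log^2(4\kappa+12)}{2\pi^2}\right\rceil .$$

*Proof.* Let $U$ be a trap, restricted as in Lemma 1. If $r=1$, then $S\preceq0$, so $P\preceq K$ by Lemma 2(a). Since $U\ne0$, this forces $\operatorname{ran}U=\operatorname{ran}K$. Then $SK=0$, which contradicts (2).

For general $r$, put $\mu=\sqrt{f(U)/r}$. Let $p$ be the smallest eigenvalue of $\hat U^\top\hat U$, with unit eigenvector $\xi$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{ran}\hat U)^\perp$. It has rank at most $r$, and $\hat S=\Pi\hat S\Pi$.

Apply (1) with $Q^{1/4}H=w\xi^\top$, where $w\in\operatorname{ran}\Pi$ is a unit vector. By (3), the squared norm in (1) is at most $2\Omega p$. Hence
$$\hat S\succeq-2\Omega p\,\Pi. \tag{4}$$
Since $\|\hat\Delta\|_F^2\le f(U)=r\mu^2$, equations (2) and (4) give
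$$r\mu^2\le\Omega p\operatorname{Tr}[\Pi\hat K]=-\Omega p\operatorname{Tr}[\Pi\hat\Delta]\le\Omega p\,r\mu .$$
Thus $p\ge\mu/\Omega$. Because $(4\Omega)^2\le4\kappa+12$, our choice of $k$ gives $Z_k(\kappa)\Omega<1$. So $p>Z_k(\kappa)\mu$.

On $\operatorname{ran}\hat U\cap\ker\hat K$, which has dimension at least $N-r$, we have $u^\top\hat\Delta u\ge p\|u\|^2$. On the other hand, the Frobenius bound gives $\#(\hat\Delta>\mu)\le r-1$. The matrix $Q\hat\Delta+\hat\Delta Q=Q^{1/4}SQ^{1/4}$ has at most $r-1$ positive eigenvalues. Lemma 2(b) now yields
$$N-r\le\#\big(\hat\Delta>Z_k(\kappa)\mu\big)\le(k+1)(r-1),$$
so $N<(k+2)r$. ∎

Table 1 compares this with the general theory. By (3), Zhang's theorem can be applied with $\Omega$ in place of $\kappa$, but the resulting width still grows linearly in $\kappa$.

| Sufficient ratio $N/r$ | $\kappa=10^2$ | $\kappa=10^4$ | $\kappa=10^8$ |
|---|---|---|---|
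| General bound [16] | $2.5\times10^3$ | $2.5\times10^7$ | $2.5\times10^{15}$ |
| General bound in balanced coordinates | $4.1$ | $600$ | $6.2\times10^6$ |
| Proposition 1 | $4$ | $8$ | $22$ |

*Table 1: Widths that exclude traps. The first two rows are rounded.*

Recorded populations are rarely of exactly low rank. The next result, proved in Appendix A.2, shows how the guarantee degrades.

**Proposition 2.** *Let $X$ have any rank, and let $X_0$ be any centered representation of rank at most $r$. If $N\ge2(k'+2)r$, where $k'=\lceil\log^2(32\kappa)/2\pi^2\rceil$, then every second-order critical point satisfies*
$$\mathcal D(Y)\le\max\{9,\ 32\kappa r/N\}\ \mathcal D(X_0).$$
*For every $r$, $N$ and $\kappa$, there is an example with a local minimum at which $\mathcal D(Y)=\frac{\kappa r}{16N}\mathcal D(X_0)>0$.*

## 4 Relating the Width of the Model to the Spread of the Tasks

Our main result shows that the squared logarithm is necessary and identifies its coefficient. The proof is in Appendix A.1.

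**Proposition 3.** *There is an absolute constant $c_0$ such that the following hold for all $r\ge2$ and $L=\log\kappa\ge1$.*

*(i) If $N\ge(r-1)\big(\frac{L^2}{4\pi^2}+c_0L^{3/2}\big)$, then there are no traps, whatever the number of stimuli, the rank-$r$ target and the task covariance of condition number at most $\kappa$.*

*(ii) If $r\le N\le(r-1)\big(\frac{L^2}{4\pi^2}-c_0L^{3/2}\big)$, then for some such target and task covariance, with $M=N+r+1$, the loss $\mathcal D$ has a non-global local minimum at which*
$$\operatorname{Tr}K_Y\le e^{-\sqrt L}\operatorname{Tr}K_X .$$

*(iii) If $r\le N\le(r-1)\big(\frac{L^2}{36\pi^2}-c_0L^{3/2}\big)$, then the local minimum in (ii) can also be chosen with $\mathcal A(Y)\le2\kappa^{-1/12}$.*

These minima are far from the target. The Procrustes distance between the normalized representations $XG(X)^{-1/2}/\sqrt M$ and $YG(Y)^{-1/2}/\sqrt M$ is at least $\sqrt{\operatorname{Tr}K_X}-\sqrt{\operatorname{Tr}K_Y}$. So the model in (ii) is hardly closer in shape than a silent population.

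The following count explains the constant and guides both proofs. Suppose that the unmatched part of the target lies where the task variance is about $1$. A model direction with task variance $e^t$ resists reassignment if its balanced strength is at least about $e^{-t/2}$. Lemma 2 allows about $t/2\pi^2$ such directions per unit of $t$, for each of the $r-1$ positive eigenvalues of $S$. Integrating over $0\le t\le L$ gives $(r-1)L^2/4\pi^2$.

**Task-weighted CKA.** The same threshold governs the normalized score, as we show in Appendix A.3.

**Corollary 1.** *Under the hypotheses of Proposition 1 or Proposition 3(i), every local maximum of $\mathcal A$ has value $1$. The points in Proposition 3(ii) and (iii) are non-global local maxima of $\mathcal A$.*

**Fixed sets of tasks.** A small battery of tasks makes $Q$ singular, and then even rank-one targets can have traps. Let $Q=Q_1\oplus0$ with $Q_1\succ0$, let $K=K_1\oplus0$, and split $U$ into row blocks $U_1,U_2$. With $\sigma=\lambda_{\min}(U_2^\top U_2)$,
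$$\begin{aligned}f(U)&=\|U_1U_1^\top-K_1\|_{Q_1}^2+\|Q_1^{1/2}U_1U_2^\top\|_F^2\\&\ge\|K\|_Q^2+\operatorname{Tr}\big[U_1^\top(\sigma Q_1-Q_1K_1-K_1Q_1)U_1\big].\end{aligned}$$
Any point with $U_1=0$ and large $\sigma$ is therefore a non-global local minimum. Such points exist at every width from $r$ to $\dim\ker Q$.

Adding independent isotropic noise of variance $\delta\|K_z\|_{\rm op}$ to the tasks gives $\kappa\le1+1/\delta$. By Proposition 1, a width of order $r\log^2(1/\delta)$ then removes all traps as $\delta\to0$.

## 5 Discussion

All positive definite task covariances lead to the same global minimizers of the average decoding distance, but they do not lead to the same local minimizers. We have determined, to leading order, the width at which this difference disappears. Its slow growth means that an objective can strongly favor the tasks of scientific interest while its second-order critical points still have the target's full geometry.

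The results have limits. They concern unconstrained response matrices, and a network architecture may introduce minima of its own. The absence of traps does not imply fast convergence. Our counterexamples need very large $\kappa$, and we have not estimated how often a random initialization reaches them. It would be useful to know the threshold for particular ensembles, such as the Gaussian process tasks considered in [7].

## A Appendix

### A.1 Bounds on the width at which traps disappear

#### A.1.1 Lower bound

We first bound a Cauchy matrix from below.

**Lemma 3.** *Let $y_j=2\pi\sqrt j$ and $C_{ij}=\operatorname{sech}\frac{y_i-y_j}2$ for $1\le i,j\le n$. Then*
$$C\succeq\tfrac1{2n}\operatorname{diag}(e^{-y_j/2}).$$

*Proof.* With $q_j=e^{y_j}$, we have $C_{ij}=2\sqrt{q_iq_j}/(q_i+q_j)$. Cauchy's determinant formula gives $\det C=\prod_{i<j}\tanh^2\frac{y_i-y_j}2$, and likewise for all principal submatrices. Hence $C\succ0$ and
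$$\log(C^{-1})_{jj}=\sum_{i\ne j}\phi(|y_i-y_j|),\qquad \phi(u)=2\log\coth\frac u2=4\sum_{l\text{ odd}}\frac{e^{-lu}}l .$$
The series gives $\int_0^\infty\phi(u)\,du=\pi^2/2$ and $\int_0^\infty u\phi(u)\,du\le\pi^2/2$.

Since $\phi$ decreases, the $i$th term is at most the integral of $\phi(|2\pi\sqrt x-y_j|)$ over the unit interval next to $i$ on the side of $j$. Therefore
$$\log(C^{-1})_{jj}\le\int_0^\infty\phi(|2\pi\sqrt x-y_j|)\,dx=\frac1{2\pi^2}\int_0^\infty\phi(|y-y_j|)\,y\,dy\le\frac{y_j}2+\frac14 .$$
An $n\times n$ positive semidefinite matrix is at most $n$ times its diagonal part. Thus $C^{-1}\preceq2n\operatorname{diag}(e^{y_j/2})$, and the claim follows by inversion. ∎

**Lemma 4.** *Let $m\ge2$ and $n\ge1$ be integers, and let $0<\varepsilon\le\frac14$. Suppose that*
$$r\le N\le(r-\lceil r/m\rceil)\,n,\qquad L\ge2\pi\sqrt n+6m+4\log(8mn/\varepsilon). \tag{5}$$
*Then, in dimension $d=N+r$, there are $I\preceq Q\preceq\kappa I$, a kernel $K\succeq0$ of rank $r$, and a local minimum $U\neq0$ of $f$ such that*
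$$f(U)>0,\qquad \operatorname{Tr}P\le2\varepsilon^2\operatorname{Tr}K,\qquad \mathcal A\le2\varepsilon^2\kappa^{1/4}.$$

*Proof.* We work in balanced coordinates and omit hats. The loss is $\|P-K\|_\omega^2$, where $\|E\|_\omega^2=\sum_{i,j}\omega_{ij}E_{ij}^2$. We use $r$ *weak* coordinates and $N$ *strong* coordinates, and mark the corresponding blocks by $\mathsf w$ and $\mathsf s$.

**The tasks.** Divide the weak coordinates into $g=\lceil r/m\rceil$ nonempty groups of size at most $m$. Within each group, assign the log-variances $t=0,6,12,\dots$. Let $\chi_1,\dots,\chi_g\in\mathbb R^r$ be the indicator vectors of the groups. Choose orthonormal vectors $o_1,\dots,o_{r-g}\in\mathbb R^r$, each supported in one group and orthogonal to its indicator.

Label the strong coordinates by any $N$ distinct pairs $(\alpha,j)$ with $1\le\alpha\le r-g$ and $1\le j\le n$. Assign $(\alpha,j)$ to the group supporting $o_\alpha$, and give it log-variance
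$$t=6m+\tau+y_j,\qquad \tau=4\log(8mn/\varepsilon).$$
By (5), all log-variances lie in $[0,L]$.

Let $\Lambda$ be the $N\times N$ diagonal matrix with entry $\frac12e^{(\tau+y_j)/2}$ at $(\alpha,j)$. This entry is a lower bound for the weight $\omega$ between $(\alpha,j)$ and any weak coordinate.

**The residual.** Let $\gamma^2=\varepsilon^2/(mn)$, and let $F\in\mathbb R^{N\times r}$ have row $(\alpha,j)$ equal to $\gamma o_\alpha^\top$. Define
$$V=\begin{bmatrix}I\\F\end{bmatrix},\qquad \bar\chi_l=V\chi_l=\begin{bmatrix}\chi_l\\0\end{bmatrix},\qquad T=VV^\top-4\sum_{l=1}^g\bar\chi_l\bar\chi_l^\top .$$
Set $\Delta_{ij}=T_{ij}/\omega_{ij}$, and write
$$\Delta=\begin{bmatrix}-A&B^\top\\B&D\end{bmatrix}.$$
These matrices are block diagonal with respect to the groups.

The diagonal entries of $A$ equal $3$. Its off-diagonal absolute row sums are at most $16/(e^3-1)<1$, so $A\succeq2I$.

The matrix $D$ is a direct sum of principal submatrices of $\gamma^2C$. By Lemma 3,
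$$D\succeq\frac{\gamma^2e^{\tau/2}}{4n}\Lambda^{-1}=16m\,\Lambda^{-1}. \tag{6}$$
Within each group, $\|B\|_F\le\|F\|_F\le\varepsilon$ and $\operatorname{Tr}D\le\varepsilon^2$. It follows that
$$\Gamma:=-V^\top\Delta V=A-F^\top B-B^\top F-F^\top DF\succeq I .$$

**The target and the model.** Set
$$K=\Delta V\Gamma^{-1}V^\top\Delta,\qquad P=K+\Delta .$$
Then $K\succeq0$, and it has rank $r$ because $V^\top KV=\Gamma$. Also $PV=0$ and $P_{\mathsf{ss}}\succeq D\succ0$.

Every vector is the sum of a vector in $\operatorname{ran}V$ and a vector supported on the strong coordinates. Hence $P$ is positive semidefinite of rank $N$, and we may write $P=UU^\top$. Since $\operatorname{ran}T\subseteq\operatorname{ran}V$, we have $\langle T,P\rangle=0$.

**Local minimality.** Let $P'=U'U'^\top$, with $U'$ close enough to $U$ that $P'_{\mathsf{ss}}\succeq D/2$, and put $E=P'-P$. Since $P'$ has rank $N$,
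$$P'_{\mathsf{ww}}=P'_{\mathsf{ws}}(P'_{\mathsf{ss}})^{-1}P'_{\mathsf{sw}} .$$
Moreover, $P\bar\chi_l=0$ gives $P'_{\mathsf{sw}}\chi_l=E_{\mathsf{sw}}\chi_l$. Apply (6), and then Cauchy–Schwarz within each group:
$$\sum_l\bar\chi_l^\top P'\bar\chi_l\le\frac1{8m}\sum_l\|\Lambda^{1/2}E_{\mathsf{sw}}\chi_l\|^2\le\frac18\|\Lambda^{1/2}E_{\mathsf{sw}}\|_F^2\le\frac1{16}\|E\|_\omega^2 .$$
Consequently,
$$f(U')-f(U)=2\langle T,P'\rangle+\|E\|_\omega^2\ge-8\sum_l\bar\chi_l^\top P'\bar\chi_l+\|E\|_\omega^2\ge\tfrac12\|E\|_\omega^2 .$$
So $U$ is a local minimum, with $f(U)=\|\Delta\|_\omega^2>0$.

**The size of the model.** Within one group,
$$P_{\mathsf{ss}}=D+(B+DF)\Gamma^{-1}(B+DF)^\top$$
has trace at most $3\varepsilon^2$. Since $P_{\mathsf{ww}}=F^\top P_{\mathsf{ss}}F$, each group contributes at most $4\varepsilon^2$ to $\operatorname{Tr}P$. Each group also has a coordinate with $t_i=0$, and there $K_{ii}=P_{ii}+3\ge3$.

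Returning to the original coordinates multiplies diagonal entries by $e^{-t_i/2}\le1$. In those coordinates, $\operatorname{Tr}P\le4g\varepsilon^2$ and $\operatorname{Tr}K\ge3g$, which proves the trace bound.

Finally, $\langle P,\Delta\rangle_\omega=\langle P,T\rangle=0$. Using $\omega_{ij}\le\sqrt\kappa$,
$$\mathcal A=\frac{\|P\|_\omega}{\|K\|_\omega}\le\frac{4\varepsilon^2\kappa^{1/4}\sqrt g}{3\sqrt g}\le2\varepsilon^2\kappa^{1/4}. \qquad∎$$

*Proof of Proposition 3(ii) and (iii).* Enlarging $c_0$ makes both claims vacuous for bounded $L$, so assume $L$ is large. Take $m=\lceil\sqrt L\rceil$. Then $r-\lceil r/m\rceil\ge(r-1)(1-1/m)$. Let $n$ be the largest integer allowed by the second inequality in (5).

For (ii), take $\varepsilon=e^{-\sqrt L}$, which gives $n=L^2/4\pi^2-O(L^{3/2})$. For (iii), take $\varepsilon=\kappa^{-1/6}$, which gives $n=L^2/36\pi^2-O(L^{3/2})$. In both cases $2\varepsilon^2\le e^{-\sqrt L}$, and Lemma 4 gives the claim. ∎

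#### A.1.2 Upper bound

Let $U$ be a trap, restricted as in Lemma 1, and put $\mu=\sqrt{f(U)/r}$. We use the original coordinates. For $s\in[1,\kappa]$, define
$$\eta(s)=\max_{w\ne0}\frac{-w^\top Sw}{w^\top(Q+sI)w},\qquad h(s)=\log\frac{\mu}{\eta(s)\sqrt s},\qquad h_+=\max\{h,0\}.$$
By (2), $\eta(s)>0$.

**Lemma 5.** *For every $s\in[1,\kappa]$:*

*(a) each unit vector $u\in\operatorname{ran}U$ with $u^\top Qu\le s$ satisfies $u^\top Pu\ge\eta(s)/2$;*

*(b) $h_+(s)+h_+(\kappa/s)\le L/2$.*

*Proof.* (a) Write $u=U\xi$, and take $H=w\xi^\top$ in (1). This gives
$$-\|\xi\|^2\,w^\top Sw\le\|uw^\top+wu^\top\|_Q^2\le2\,w^\top(Q+sI)w .$$
So $\|\xi\|^2\le2/\eta(s)$. The claim follows from $1=(u^\top U\xi)^2\le\|\xi\|^2\,u^\top Pu$.

(b) Let $s'\in[1,\kappa]$ and $R=\frac12\eta(s)(I+sQ^{-1})$. Then
$$QR+RQ=\eta(s)(Q+sI)\succeq-S .$$
Lemma 2(a) gives $-\Delta\preceq R$, that is, $K\preceq P+R$.

Let $\Pi$ be the orthogonal projector onto $(R^{-1/2}\operatorname{ran}U)^\perp$, which has rank at most $r$. Define
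$$S'=R^{1/2}SR^{1/2},\qquad K'=\Pi R^{-1/2}KR^{-1/2}\Pi .$$
Then $S'=\Pi S'\Pi$ and $0\preceq K'\preceq\Pi$. Also $-S'\preceq\eta(s')R(Q+s'I)$. By (2),
$$2r\mu^2=\langle-S',K'\rangle\le\frac r2\,\eta(s)\eta(s')\max_{q\in[1,\kappa]}\frac{(q+s)(q+s')}q .$$

For $s'=\kappa/s$, the quotient equals $q+\kappa/q+s+\kappa/s\le4\kappa$. This gives $h(s)+h(\kappa/s)\le L/2$. For $s'=s$, the quotient is at most $4s\kappa$. This gives $h\le L/2$ throughout $[1,\kappa]$. The two bounds together imply (b). ∎

*Proof of Proposition 3(i).* Let $J=\lceil\sqrt L\rceil$, $\ell=L/J$ and $s_j=e^{j\ell}$. Split the space into spectral subspaces $W_1,\dots,W_J$ of $Q$, with the spectrum on $W_j$ contained in $[s_{j-1},s_j]$. Let $Q_j$ and $\Delta_j$ be the compressions to $W_j$. We record three facts.

- The matrix $Q_j\Delta_j+\Delta_jQ_j$ is a compression of $S$, so it has at most $r-1$ positive eigenvalues.
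- Since $s_{j-1}\|\Delta_j\|_F^2\le r\mu^2$, we have $\#(\Delta_j>\mu/\sqrt{s_{j-1}})\le r-1$.
- The subspace $W_j\cap\operatorname{ran}U\cap\ker K$ has codimension at most $2r$ in $W_j$. By Lemma 5(a), its unit vectors satisfy $u^\top\Delta_ju\ge\eta(s_j)/2$.

Let $k_j$ be the smallest integer strictly greater than
$$\frac{\ell+\log4}{\pi^2}\Big(h_+(s_j)+\frac\ell2+\log8\Big).$$
Then $Z_{k_j}(e^\ell)\,\mu/\sqrt{s_{j-1}}<\eta(s_j)/2$. Lemma 2(b) and the three facts give, for $r\ge2$,
$$\dim W_j\le2r+(k_j+1)(r-1)\le(r-1)(k_j+5).$$

Pairing $j$ with $J-j$ in Lemma 5(b) gives $\sum_{j=0}^Jh_+(s_j)\le(J+1)L/4$. Since $U$ has full column rank, $N\le\sum_j\dim W_j$. Therefore
$$\frac N{r-1}\le6J+\frac{\ell+\log4}{\pi^2}\Big(\frac{(J+1)L}4+\frac L2+J\log8\Big)=\frac{L^2}{4\pi^2}+O(L^{3/2}),$$
with an absolute implied constant. ∎

### A.2 Targets of approximately low rank

*Proof of Proposition 2.* Let $K_0=K_{X_0}$ and $W=\operatorname{ran}U+\operatorname{ran}K_0$. Replace $K$ by its $\|\cdot\|_Q$-orthogonal projection onto the symmetric matrices supported on $W$. This subtracts the same nonnegative constant from the loss of every kernel supported on $W$. Since the claimed factor exceeds $1$, it suffices to treat the problem restricted to $W$, where $K$ is now only symmetric.

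Put $E=K-K_0$, $x=\|\Delta\|_Q$ and $x_0=\|E\|_Q$. We may assume $x>3x_0$. Since $SU=0$,
$$-\langle S,K_0\rangle=\langle S,\Delta+E\rangle\ge2x(x-x_0)>0 .$$
So $S$ has a negative eigenvalue. As in Lemma 1, $U$ has full column rank and $\#(S>0)\le r-1$. Inequality (4) also holds, and it gives
$$-\langle S,K_0\rangle\le2\Omega p\operatorname{Tr}[\Pi\hat K_0]=-2\Omega p\operatorname{Tr}[\Pi(\hat\Delta+\hat E)]\le2\Omega p\sqrt r\,(x+x_0).$$
Together these imply $\Omega p\sqrt r\ge x/2$.

Next write $\hat P=\hat K_0+\hat\Delta+\hat E$. By Lemma 2(b) and the Frobenius bounds from (3),
$$\#(\hat K_0>0)\le r,\qquad \#\Big(\hat\Delta>\frac{Z_{k'}(\kappa)\,x}{\sqrt r}\Big)\le(k'+1)(r-1),\qquad \#\Big(\hat E>x_0\sqrt{\tfrac2N}\Big)\le\frac N2 .$$
These counts sum to less than $N$. Weyl's inequality therefore gives
$$p\le Z_{k'}(\kappa)\,x/\sqrt r+x_0\sqrt{2/N}.$$
Since $\log(4\kappa)\log(256\kappa)\le\log^2(32\kappa)$, we have $Z_{k'}(\kappa)\Omega\le\frac14$. Hence $x/4\le\Omega x_0\sqrt{2r/N}$, and so $x^2\le32\kappa r\,x_0^2/N$.

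For the example, take
$$Q=I_r\oplus\kappa I_N,\qquad K=I_r\oplus\tfrac4\kappa I_N,\qquad K_0=I_r\oplus0,\qquad P=0\oplus\tfrac4\kappa I_N .$$
The losses of $P$ and $K_0$ are $r$ and $16N/\kappa$. A nearby kernel $P'$ of rank $N$ has $P'_{22}\succeq\frac2\kappa I$ and $P'_{11}=P'_{12}(P'_{22})^{-1}P'_{21}$. Its loss exceeds that of $P$ by at least
$$-2\operatorname{Tr}P'_{11}+(1+\kappa)\|P'_{12}\|_F^2\ge0 .$$
So $P$ is a local minimum. ∎

### A.3 The normalized similarity score

*Proof of Corollary 1.* As a function of $U$, the score $\mathcal A$ is invariant under rescaling. Wherever $\mathcal A(U)>0$,
$$\min_{c>0}f(cU)=\|K\|_Q^2\big(1-\mathcal A(U)^2\big),$$
and the minimizing $c$ depends continuously on $U$. At a nonzero critical point of $f$ we have $\langle P,K\rangle_Q=\|P\|_Q^2$, so $\mathcal A>0$ and the minimizing $c$ is $1$. Hence the local maxima of $\mathcal A$ with positive value are, after rescaling, exactly the nonzero local minima of $f$.

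It remains to exclude a local maximum with value $-\sigma\le0$. Normalize so that $\|K\|_Q=\|P\|_Q=1$. For $P'=U'U'^\top$ with $U'$ near $U$,
$$\langle K+\sigma P,P'\rangle_Q\le\langle K,P'\rangle_Q+\sigma\|P'\|_Q\le0,$$
with equality at $U'=U$. The left side is a quadratic form in $U'$ that has a local maximum, so it is negative semidefinite. Thus $\langle K+\sigma P,uu^\top\rangle_Q\le0$ for every vector $u$.

Writing $K+\sigma P$ as a sum of matrices $uu^\top$ gives $\|K+\sigma P\|_Q^2\le0$. This is impossible, because $K$ and $\sigma P$ are positive semidefinite and $K\neq0$. ∎
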